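# Dynamics-Aligned Sampling Conserves an Energy: A Chi-Squared Law for Co-Sampled Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dynamics-Aligned Flow Matching Policy (DAP) of Lee et al. runs an action flow and a future-observation flow together, each conditioned on the other's extrapolated endpoint. The flows are known to reach agreement under a contraction condition, but agreement does not say how likely the agreed action is under the demonstrations. We compute this likelihood for perfectly trained models. When the dynamics are linear and nearly deterministic, the many-step sampler conserves an energy, which converts the squared norm of the relevant initial noise into negative log-likelihood. For a smooth, strongly log-concave expert, twice the log-likelihood deficit of the returned action is then chi-squared, whatever the shape of the expert distribution. At a fixed noise level, we derive the exact output density and a sharp pointwise bound on its ratio to the expert density. Finally, we show that co-sampling reproduces the joint flow of a smooth positive density exactly when that density splits into a Gaussian part and independent parts.

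## 1 Introduction

A generative policy should reproduce the variability of its demonstrations. Flow matching [2] does so when its vector field is exact. DAP [1] samples differently: a policy for $p(a\mid o)$ and a dynamics model for $p(o\mid a)$ exchange point estimates at every flow step.

Lee et al. prove that these estimates track a self-consistent pair. Their comparison with the expert assumes deterministic conditionals, and they explicitly leave the stochastic case aside. However, if an action and its outcome determine each other, then every action is self-consistent with its own outcome. Consistency alone cannot explain which action is selected.

We therefore ask: **with perfect models, how likely under the demonstrations is the action that DAP returns?** The answer comes from a conservation law.

Our contributions are:

- **An energy law.** For linear dynamics with noise $\sigma\to0$ and $K$ flow steps, the output is governed by $K\sigma^2$. When this is small, DAP returns the mean action. When it is large, the initial noise fixes the action's log-likelihood deficit through a formula that does not involve the expert.
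- **An exact density.** At fixed noise, an energy balance gives the output density $q$. It implies $q\le\prod_i(1-\rho_i^2)^{-1/2}\,p$ everywhere, where the $\rho_i$ are coupling strengths. The constant is optimal.
- **A rigidity theorem.** We classify all smooth positive densities for which the joint flow is dynamics-aligned, without convexity or growth assumptions.

## 2 Related Work

Our analysis draws on coupled generation, mean-field sampling, and the theory of denoisers.

**Coupled Generative Flows.** Exchanging endpoint estimates between samplers also appears in blind inverse problems [3]. The closest result is the contraction theorem of [1], whose tracking argument we adapt in Proposition A.8. We go on to identify the law of the output.

**Mean-Field Sampling.** Mean-field iterations are known to give exact means for Gaussians [4]. Our rigidity theorem supplies a converse. Variational denoisers have been used inside stochastic samplers, with guarantees in Wasserstein distance [5] and KL divergence [6]. Lacker et al. [7] bound the KL gap between a log-concave measure and its best product approximation, and the inverse Hessian in our density formula is the linear-response covariance of [8]. We show that, for the deterministic flow, the two-block gap bounds the log density ratio at every point.

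**Denoisers and Effective Potentials.** Posterior means are proximal maps [9, 10], and the associated potential obeys Wetterich's equation [11]. Iterating a weak denoiser climbs the density, as in mean shift [12], and can compute proximal points [13]. Signed likelihood roots are a classical source of approximately Gaussian statistics [14]. We show that coupling such an iteration to a flow makes the chi-squared law exact.

## 3 Method

### 3.1 Preliminaries

**Problem Formulation.** Fix the current observation. The expert action $A\in\mathbb R^n$ and future observation $O\in\mathbb R^m$ have joint density $p=e^{-V}$ on $\mathbb R^N$, where $N=n+m$.

**Flow Extrapolation.** For a flow sample $x$ at flow time $\tau$, put
$$\gamma=\frac{\tau^2}{(1-\tau)^2},\qquad \theta=\frac{\tau x}{(1-\tau)^2},\qquad t=\frac1\gamma,\qquad y=\frac x\tau .$$
An exact flow matching model for a density proportional to $e^{-f}$ extrapolates $x$ to the mean $\mathcal E^{(\tau)}_f(x)$ of the *posterior*, whose density in $\xi$ is proportional to $\exp(\theta\cdot\xi-f(\xi)-\gamma|\xi|^2/2)$.

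**Dynamics-Aligned Sampling.** For $x=(a,o)$ and $\hat x=(\hat a,\hat o)$, define
$$J^{(\tau)}(x,\hat x)=\Big(\mathcal E^{(\tau)}_{V(\cdot,\hat o)}(a),\ \mathcal E^{(\tau)}_{V(\hat a,\cdot)}(o)\Big).$$
Let $h=1/K$ and $\tau_k=kh$. With exact models, Algorithm 1 of [1] starts from $x_0=z\sim\mathcal N(0,I)$ and $\hat x_0=\mathbb E(A,O)$, iterates
$$\hat x_{k+1}=J^{(\tau_k)}(x_k,\hat x_k),\qquad x_{k+1}=x_k+h\,\frac{\hat x_{k+1}-x_k}{1-\tau_k},\tag{1}$$
and returns $x_K=(a^{\rm DAP},o^{\rm DAP})$.

### 3.2 The Energy of Co-Sampling

Suppose that $A$ has density $e^{-\ell}$ and that $O$ equals $BA$ plus noise of size $\sigma$. Write $\Phi b=(b,Bb)$. A flow sample $x$ and an action estimate $b$ imply a noise $r$, and we assign them the energy
$$\Psi(b,x,\tau)=\ell(b)+\tfrac12|r|^2,\qquad r=\frac{x-\tau\Phi b}{1-\tau}.\tag{2}$$
Moving $x$ toward $\Phi b$ leaves $r$ unchanged, as in DDIM [15]. Exchanging estimates turns out to perform gradient descent on $\Psi$ in $b$. If the exchange is fast, $b$ stays at a critical point, so neither operation changes the energy.

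**Theorem (informal).** *Let $\ell$ be strongly convex, and let $\zeta=(\Phi^\top\Phi)^{-1/2}\Phi^\top z\sim\mathcal N(0,I_n)$. As $\sigma\to0$,*
$$K\sigma^2\to0:\quad a^{\rm DAP}\to\mathbb EA,\qquad\qquad K\sigma^2\to\infty:\quad \ell(a^{\rm DAP})-\min\ell\to\tfrac12|\zeta|^2 .$$

Theorem A.4 gives the formal statement, including multimodal experts, together with the density and rigidity results.

## 4 Consequences for Imitation

Sampling $A$ first and then $O$ with the same exact models would reproduce $p$. The following consequences of Theorem A.4 are therefore effects of the coupling.

**Universal Likelihood.** In the many-step limit, $2(\ell(a^{\rm DAP})-\min\ell)$ has law $\chi^2_n$. For $n=1$, the signed root $\pm\sqrt{2(\ell-\min\ell)}$ of the output is standard normal, so the limiting action density is
$$\frac{|\ell'(a)|}{\sqrt{4\pi(\ell(a)-\min\ell)}}\;e^{-(\ell(a)-\min\ell)}.$$
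Its ratio to $e^{-\ell}$ is proportional to the derivative of the signed root. It therefore equals the expert density if and only if the expert is Gaussian.

**Flat Experts.** Take a strongly convex $\ell$ with $\ell-\min\ell\le\delta$ on the unit ball and $\ell-\min\ell\ge1/\delta$ outside the ball of radius $1+\delta$. The expert puts mass at most $e^\delta((1+\delta)^n-1)$ on the shell between them. The many-step limit puts mass at least $\mathbb P(2\delta<\chi_n^2<2/\delta)$ there, which tends to one as $\delta\to0$. An expert who uses a region uniformly is imitated by actions on its boundary.

**Multimodal Experts.** Let
$$A\sim\tfrac{1-w}2\mathcal N(-R,1)+w\,\mathcal N(0,1)+\tfrac{1-w}2\mathcal N(R,1),\qquad 0<w<1 .$$
The mean is $0$, and $\ell-\ell(0)\to a^2/2$ locally in $C^2$ as $R\to\infty$. Fix $E>0$ and take $R$ large. Applying parts (i) and (ii) along subsequences gives, for *every* choice of $K(\sigma)$,
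$$\liminf_{\sigma\to0}\mathbb P\big(|a^{\rm DAP}|<R/2\big)\ge\mathbb P(\chi^2_1\le2E).$$
Thus DAP can almost always select a mode of arbitrarily small weight. Its limiting output is still perfectly self-consistent, since $o=Ba$.

**Rare Events.** Part (iii) gives a positive guarantee in the limit $K\to\infty$. There, $\kappa=\rho_1^2$ is a contraction constant for the alignment map of [1]. Any event of expert probability $\delta$ has DAP probability at most $(1-\kappa)^{-n/2}\delta$, regardless of the observation dimension.

## 5 Discussion

Co-sampling is exact for Gaussians, so Gaussian examples conceal its many-step bias. In the nearly deterministic limit, the sampler imposes the Gaussian distribution of log-likelihood on non-Gaussian experts. A small alignment error cannot detect this.

**Limitations.** Our results concern exact models, and we report no experiments. The energy law assumes injective linear dynamics and is asymptotic in $\sigma$. Its equality requires positive curvature on the well being explored. The rigidity theorem concerns vector fields, so it does not exclude an accidental agreement of terminal laws.

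# Appendix

## A Theoretical Analysis

### A.1 Preliminaries and Notation

Smooth means $C^\infty$, and $|\cdot|$ is the Euclidean or Frobenius norm. We use the Cramér–Rao and Brascamp–Lieb [16] inequalities: a density $e^{-g}$, with $g$ smooth and strongly convex with bounded Hessian, satisfies
$$(\mathbb E\nabla^2g)^{-1}\preceq\operatorname{Cov}\preceq\mathbb E[(\nabla^2g)^{-1}].\tag{3}$$

Let $f$ be smooth on $\mathbb R^d$ with $e^{-f}$ integrable, and set $\Lambda_{f,\gamma}(\theta)=\log\int e^{\theta\cdot\xi-f(\xi)-\gamma|\xi|^2/2}d\xi$. For $\gamma>0$, this is the everywhere finite log-Laplace transform of a measure with full support, so its gradient is a diffeomorphism of $\mathbb R^d$ [4, §3]. With $*$ denoting the Legendre transform, define
$$\Gamma_tf(\mu)=\Lambda^*_{f,1/t}(\mu)-\frac{|\mu|^2}{2t}+\frac d2\log2\pi t,\qquad \Gamma_0f=f,\qquad \phi_t(H)=\operatorname{tr}\big[H(I+tH)^{-1}\big].$$

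**Lemma A.1 (Effective Potential).**

(a) *$\mu=\mathcal E_f^{(\tau)}(x)$ if and only if $y=\mu+t\nabla\Gamma_tf(\mu)$. The posterior covariance is then $(\nabla^2\Gamma_tf(\mu)+\gamma I)^{-1}$.*

(b) *$\Gamma_t$ commutes with adding affine functions and is additive over orthogonal blocks of variables.*

(c) *If $\partial_wf$ grows at most linearly, $\partial_w\Gamma_tf(\mu)$ is its posterior mean. In particular, $\partial_w\Gamma_tf=\partial_wf$ when $\partial_wf$ is affine.*

(d) *$\Gamma_tf$ is smooth on $\mathbb R^d\times[0,\infty)$, and $\partial_t\Gamma_tf=\frac12\phi_t(\nabla^2\Gamma_tf)$.*

*Proof.* Part (a) is Legendre duality with $\theta=y/t$, and (b) follows from the definition. Integration by parts gives $\mathbb E\,\partial_wf=w\cdot(y-\mu)/t$, which is (c).

For (d), let $f_t=-\log(e^{-f}*\mathcal N(0,tI))$. It is smooth up to $t=0$: near any point, split $e^{-f}$ into a smooth compactly supported part and an integrable part vanishing nearby. We have
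$$\mu=y-t\nabla f_t(y),\qquad \Gamma_tf(\mu)=f_t(y)-\tfrac t2|\nabla f_t(y)|^2,$$
so the inverse function theorem gives smoothness. Also, $\Gamma_tf(\mu)=\max_y[f_t(y)-|y-\mu|^2/2t]$. The envelope theorem and the heat equation yield
$$\partial_t\Gamma_tf=\partial_tf_t+\tfrac12|\nabla f_t|^2=\tfrac12\Delta f_t .$$
Differentiating $\nabla f_t(y)=\nabla\Gamma_tf(\mu)$ and using (a) gives $\Delta f_t=\phi_t(\nabla^2\Gamma_tf)$. ∎

### A.2 Definitions

**Definition A.2 (Aligned Pair and Faithfulness).** Following [1], $\mu$ is an *aligned pair* at $(x,\tau)$ if $\mu=J^{(\tau)}(x,\mu)$. Co-sampling is *faithful* if the joint extrapolation $\mathcal E_V^{(\tau)}(x)$ is an aligned pair for every $x$ and every $\tau\in(0,1)$.

**Definition A.3 (Well).** The *well* $\Omega(b,E)$ is the connected component of $\{\ell\le\ell(b)+E\}$ containing $b$.

### A.3 Assumptions

Each part of the theorem uses only one of these assumptions.

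**Assumption 1 (Linear Dynamics).** $A$ has density $e^{-\ell}$ and mean $\bar a$, where $\ell$ is smooth with bounded Hessian. Given $A$, we have $O\sim\mathcal N(BA,\sigma^2I)$ with $B$ injective. We write $G=B^\top B$ and $M=\Phi^\top\Phi$.

**Assumption 2 (Bilinear Contraction).** $V(a,o)=U(a)+W(o)-o^\top Ca$, with $U$ and $W$ smooth and
$$0\prec P\preceq\nabla^2U\preceq LI,\qquad 0\prec Q\preceq\nabla^2W\preceq LI .$$
The singular values $\rho_1\ge\rho_2\ge\cdots$ of $Q^{-1/2}CP^{-1/2}$ are less than one.

**Assumption 3 (Smoothness).** $V:\mathbb R^N\to\mathbb R$ is smooth, and every slice $p(\cdot,o)$ and $p(a,\cdot)$ is integrable.

**Remark.** If $\nabla^2\ell\succeq\alpha I\succ0$, Assumption 1 implies Assumption 2 for every $\sigma>0$, with $P=\alpha I+G/\sigma^2$, $Q=I/\sigma^2$ and $C=B/\sigma^2$.

### A.4 Main Theorem

**Theorem A.4.** *In (i) and (ii), take Assumption 1, fix $z$, and let $\sigma\to0$ with $K\sigma^2\to\lambda$.*

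**(i) Confinement.** *If $\lambda<\infty$, then $x_K\to\Phi T_\lambda(z)$ for some $T_\lambda(z)\in\Omega(\bar a,|\zeta|^2/2)$. Moreover, $T_0(z)=\bar a$.*

**(ii) Energy law.** *Let $\lambda=\infty$. Suppose that the gradient flow $\dot b=-G^{-1}\nabla\ell(b)$ from $\bar a$ converges to $a_*$, and that $\nabla^2\ell\succ0$ on $\Omega(a_*,|\zeta|^2/2)$. Then $x_K\to\Phi T_\infty(z)$, where $T_\infty(z)$ lies in this well and*
$$\ell(T_\infty(z))-\ell(a_*)=\tfrac12|\zeta|^2 .$$
*If $n=1$, then $T_\infty(z)-a_*$ has the sign of $\zeta$.*

**(iii) Exact density.** *Under Assumption 2, $x_K=T(z)+O(1/K)$ for each $z$, where $T$ is a diffeomorphism. Let $\mu(\tau)$ be the aligned pair along the limiting trajectory, and put*
$$X=\nabla^2\Gamma_tU(\mu_a),\qquad Y=\nabla^2\Gamma_tW(\mu_o),\qquad H=\begin{pmatrix}X&-C^\top\\-C&Y\end{pmatrix},$$
$$\Xi=\operatorname{tr}(H+\gamma I)^{-1}-\operatorname{tr}(X+\gamma I)^{-1}-\operatorname{tr}(Y+\gamma I)^{-1}.$$
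*Let $\nu=p(\cdot\mid\mu_o(0))\otimes p(\cdot\mid\mu_a(0))$, which does not depend on $z$. The density $q$ of $T(z)$ satisfies*
$$\log\frac qp(T(z))=\mathrm{KL}(\nu\|p)-\frac12\int_0^\infty\Xi\,d\gamma\ \le\ \mathrm{KL}(\nu\|p)\ \le\ -\frac12\sum_i\log(1-\rho_i^2).\tag{4}$$
*No smaller function of the $\rho_i$ bounds $\log(q/p)$.*

**(iv) Rigidity.** *Under Assumption 3, co-sampling is faithful if and only if there are orthogonal splittings $A=(A',A'')$ and $O=(O',O'')$ such that $(A',O')$ is Gaussian and $(A',O')$, $A''$, $O''$ are independent. Components may have dimension zero.*

*Proof.* Parts (i) and (ii) are proved in Section A.5, part (iii) in Section A.6, and part (iv) in Section A.7. ∎

### A.5 The Energy Law

The limiting flow sample will solve
$$\dot x=\frac{\Phi b-x}{1-\tau},\qquad x(0)=z.\tag{5}$$
With $s=\tau/(1-\tau)$, the action estimate will solve
$$\dot b=-\tfrac\lambda2G^{-1}\nabla_b\Psi,\quad b(0)=\bar a\qquad(\lambda<\infty),\tag{6}$$
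$$(\nabla^2\ell(b)+s^2M)\,\frac{db}{ds}=\Phi^\top r,\quad b(0)=a_*\qquad(\lambda=\infty).\tag{7}$$

**Proposition A.5 (Limiting Flows).** *These solutions exist on $[0,1)$. As $\tau\to1$, $b$ tends to a point $T_\lambda(z)$ with the properties in (i) or (ii), and $x\to\Phi T_\lambda(z)$.*

*Proof.* The Hessian bound and Jensen's inequality give $\int_{|u|\le1}e^{-\ell(a+u)}du\ge ce^{-\ell(a)}$. Hence $\ell\to\infty$ at infinity, and wells are compact.

Equation (5) reads $\dot x=\Phi b-r$, so differentiating (2) gives
$$\dot r=-s\Phi\dot b,\qquad \frac{d\Psi}{d\tau}=\nabla_b\Psi\cdot\dot b,\qquad \nabla_b\Psi=\nabla\ell(b)-s\Phi^\top r .$$
Let $\Pi$ be the orthogonal projection onto the range of $\Phi$. Then $(I-\Pi)r$ is constant, and $|\Pi r(0)|=|\zeta|$.

Under (6), $\Psi$ is nonincreasing. Under (7), $\nabla_b\Psi$ has zero derivative and starts at zero, so $\Psi$ is constant. Thus
$$\ell(b)+\tfrac12|\Pi r|^2\le\ell(b(0))+\tfrac12|\zeta|^2,\tag{8}$$
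with equality under (7). This bounds $r$ and keeps $b$ in the stated well, where (7) is nonsingular. The solutions therefore exist on $[0,1)$.

Since $\dot x$ is bounded, $x$ has a limit at $\tau=1$. So does $b$, because $x=\tau\Phi b+(1-\tau)r$. For $\lambda=0$, $b$ is constant. Under (7), $\Phi^\top r=\nabla\ell(b)/s\to0$, so (8) becomes the energy law.

If $n=1$ under (7), the scalar $w=\Phi^\top r$ solves $dw/ds=-sM(\ell''+s^2M)^{-1}w$. It keeps the sign of $\zeta$, and hence so does $db/ds$. ∎

**Proposition A.6 (Tracking).** *If $K\to\infty$ and $\tau_k\to\tau\in(0,1)$, then $x_k\to x(\tau)$ and $\hat x_k\to\Phi b(\tau)$.*

*Proof.* Integration by parts in the two posteriors gives the exact relations
$$(G+\sigma^2\gamma_kI)\hat a_{k+1}=B^\top\hat o_k+\sigma^2(\theta_{a,k}-g_k),\qquad (1+\sigma^2\gamma_k)\hat o_{k+1}=B\hat a_k+\sigma^2\theta_{o,k},\tag{9}$$
where $g_k$ is the posterior mean of $\nabla\ell$. By (3), the action posterior has covariance $O(\sigma^2)$. Hence $g_k=\nabla\ell(\hat a_{k+1})+O(\sigma)$, uniformly in all inputs.

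Fix $\eta>0$. While $\tau_k\le1-\eta$ and the iterates remain bounded, substituting the second relation into the first gives
$$\hat a_{k+2}=\hat a_k-\sigma^2G^{-1}\nabla_b\Psi(\hat a_k,x_k,\tau_k)+O\big(\sigma^2(\sigma+h)\big).\tag{10}$$
We also have $\hat o_{k+1}=B\hat a_k+O(\sigma^2)$, $\hat a_0=\bar a$ and $\hat a_1=\bar a+O(\sigma^2)$. We apply each estimate below up to the first exit from a neighborhood of the limiting path. The resulting bound shows that no exit occurs.

*Finite $\lambda$.* For even $k$, the triple $(\hat a_k,\hat a_{k+1},x_k)$ follows an Euler scheme, with step $2h$ and local error $o(h)$, for
$$\dot b_j=-\tfrac\lambda2G^{-1}\nabla_b\Psi(b_j,x,\tau)\quad(j=0,1),\qquad \dot x=\frac{\Phi(b_0+b_1)/2-x}{1-\tau}.$$
The scheme converges by Gronwall's inequality. Both $b_j$ start at $\bar a$, so they coincide, and the system reduces to (5) and (6).

*Infinite $\lambda$.* Put $\delta_k=|G^{1/2}(\hat a_k-b(\tau_k))|$ and $e_k=|x_k-x(\tau_k)|$. Fix a small $\delta>0$, and let $k_0=2\lceil S/\sigma^2\rceil$ for a constant $S$. Since $\tau_{k_0}\to0$, each parity class in (10) is, up to step $k_0+1$, an Euler scheme with local error $o(\sigma^2)$ for the gradient flow in (ii). Choosing $S$ large and then $\sigma$ small gives $\delta_{k_0},\delta_{k_0+1},e_{k_0}\le\delta$.

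Along the limiting path, $\nabla_b\Psi=0$, and $\nabla_b^2\Psi$ is uniformly positive definite on a fixed neighborhood of it. In that neighborhood, (10) and (1) give
$$\delta_{k+2}\le(1-c\sigma^2)\delta_k+c_1\sigma^2(e_k+\sigma)+c_1h,$$
$$e_{k+1}\le e_k+c_1h(e_k+\delta_k+\delta_{k+1}+h+\sigma^2).$$
Summing the first inequality yields
$$\delta_k\le\delta+c_2\Big(\max_{k_0\le j\le k-2}e_j+\sigma+h/\sigma^2\Big).$$
Inserting this into the second and applying Gronwall's inequality gives $\delta_k+e_k\le c_3(\delta+\sigma+h/\sigma^2)$, with $c_3$ independent of $\delta$. Let $\sigma\to0$ and then $\delta\to0$. ∎

The expansion (10) fails near $\tau=1$. A maximum principle controls the remaining steps. Choose orthonormal coordinates in which $(Ba)_i=\beta_ia_i$ with $\beta_i>0$ for $i\le n$, and $(Ba)_i=0$ for $i>n$. Set $\beta_i=1$ for $i>n$, and let $\|(a,o)\|$ be the largest of the numbers $|a_i|$ and $|o_i|/\beta_i$.

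**Lemma A.7 (Late Phase).** *Fix $b\in\mathbb R^n$. There is $c>0$ such that, for small $\sigma$, the quantities*
$$R_k=\max\big(\|\hat x_k-\Phi b\|,\ \|y_k-\Phi b\|+3ct_k\big),\qquad 1\le k\le K,$$
*satisfy $R_{k+1}\le R_k$ whenever $R_k\le1$.*

*Proof.* Put $d=\|\hat x_{k+1}-\Phi b\|$. The estimate for $g_k$ gives a uniform $c$ with $|g_k|\le c(1+d)$.

Since $\theta_k=\gamma_ky_k$, (9) writes each scaled coordinate of $\hat x_{k+1}-\Phi b$ as a convex combination of two numbers. One is zero or a scaled coordinate of $\hat x_k-\Phi b$. The other is a scaled coordinate of $y_k-\Phi b-t_k(g_k,0)$.

If $R_k\le1$, then $ct_k\le1/3$, so $d\le1+(1+d)/3$ and $d\le2$. Hence $|g_k|\le3c$, which gives $d\le R_k$.

By (1), $y_{k+1}=\alpha y_k+(1-\alpha)\hat x_{k+1}$ with $\alpha=\sqrt{t_{k+1}/t_k}\in[0,1]$. Therefore
$$\|y_{k+1}-\Phi b\|\le R_k-3c\alpha t_k\le R_k-3ct_{k+1}.\qquad∎$$

*Proof of (i) and (ii).* Along subsequences with bounded $K$, we have $\lambda=0$, and (9) gives $\hat x_k\to\Phi\bar a$ by induction. This suffices because $x_K=\hat x_K$.

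If $K\to\infty$, apply Lemma A.7 with $b=T_\lambda(z)$. By Propositions A.5 and A.6, $\lim_{\sigma\to0}R_{\lfloor K\tau\rfloor}$ tends to zero as $\tau\to1$. Hence $R_K\to0$. ∎

### A.6 The Exact Density

**Proposition A.8 (Aligned Flow).** *Under Assumption 2, the aligned pair $\mu(x,\tau)$ is unique. The field $(\mu-x)/(1-\tau)$ extends smoothly to $\tau\in[0,1]$ and is uniformly Lipschitz in $x$. Its time-one flow $T$ satisfies $x_K=T(z)+O(1/K)$.*

*Proof.* By (3), the action posterior has covariance $(X+\gamma I)^{-1}$ with $P\preceq X\preceq LI$. Thus $\partial_{\hat o}J_a=(X+\gamma I)^{-1}C^\top$, and $P^{1/2}(\partial_{\hat o}J_a)Q^{-1/2}$ has operator norm at most $\rho_1$. The observation block is symmetric. So $J$ is a $\rho_1$-contraction in $\hat x$ for the norm $(a^\top Pa+o^\top Qo)^{1/2}$.

Let $u=(J-x)/(1-\tau)$ and $F=(\tau^2I+(1-\tau)^2X)^{-1}$. The derivatives
$$\partial_au_a=(\tau I-(1-\tau)X)F,\qquad \partial_{\hat o}u_a=(1-\tau)FC^\top$$
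are uniformly bounded. Smoothness for $\tau<1$ is immediate. At $\tau=1$ it follows from
$$u_a=\frac a\tau+\frac{1-\tau}{\tau^2}\Big(C^\top\hat o-\nabla U_t\big(a/\tau+tC^\top\hat o\big)\Big),$$
with $U_t$ as in the proof of Lemma A.1. The same holds for $u_o$. The contraction and implicit function theorems give the first two claims.

Let $e_k=|x_k-x(\tau_k)|$, and let $\delta_k$ be the weighted distance from $\hat x_k$ to $\mu(\tau_k)$. Then
$$\delta_{k+1}\le\rho_1\delta_k+c(e_k+h),\qquad e_{k+1}\le e_k+ch(e_k+\delta_k+h).$$
So $w_k=e_k+ch\delta_k/(1-\rho_1)$ satisfies $w_{k+1}\le w_k+c'h(w_k+h)$ and $w_0=O(h)$. Hence $e_K=O(h)$. ∎

**Proposition A.9 (Energy Balance).** *Equation (4) holds.*

*Proof.* Put $\tilde\Gamma_t(\mu)=\Gamma_tU(\mu_a)+\Gamma_tW(\mu_o)-\mu_o^\top C\mu_a$. Its Hessian is $H$, which is positive definite because $\rho_1<1$. By Lemma A.1, the aligned pair and the flow satisfy
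$$y=\mu+t\nabla\tilde\Gamma_t(\mu),\qquad \frac{dy}{dt}=\frac{y-\mu}{2t}.$$
The energy $\tilde\Psi=\tilde\Gamma_t(\mu)+|y-\mu|^2/2t$ is stationary in $\mu$. At fixed $\mu$, its second term has zero derivative along the flow. Hence
$$\frac{d\tilde\Psi}{dt}=\tfrac12\big(\phi_t(X)+\phi_t(Y)\big).$$

The velocity $dy/dt$ has divergence $\frac12\phi_t(H)$. Let $q_t$ be the density of $y$, and put $\mathcal H=\tilde\Psi+\log q_t(y)$. Then
$$\frac{d\mathcal H}{dt}=\tfrac12\big(\phi_t(X)+\phi_t(Y)-\phi_t(H)\big)=\tfrac12\gamma^2\,\Xi,\qquad\text{so}\qquad \frac{d\mathcal H}{d\gamma}=-\tfrac12\Xi .$$

As $\tau\to1$, $\mathcal H\to\log(q/p)(T(z))$. As $\tau\to0$,
$$\frac{|y-\mu|^2}{2t}\to\frac{|z|^2}2,\qquad \log q_t(y)+\frac N2\log2\pi t\to-\frac{|z|^2}2 .$$
Write $\mu^0=\mu(0)$, which is independent of $z$ because $\theta=0$ at $\tau=0$. By strong convexity, the functions $\Lambda^*$ extend continuously to $\gamma=0$. Therefore
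$$\mathcal H\to\mathcal G:=\Lambda^*_{U,0}(\mu^0_a)+\Lambda^*_{W,0}(\mu^0_o)-(\mu_o^0)^\top C\mu^0_a .$$
The product measure $\nu$ has mean $\mu^0$, and direct substitution gives
$$\log\frac p\nu(a,o)=(o-\mu_o^0)^\top C(a-\mu^0_a)-\mathcal G .\tag{11}$$
Averaging under $\nu$ shows that $\mathcal G=\mathrm{KL}(\nu\|p)$. This proves the equality in (4).

By the Schur complement formula, the diagonal blocks of $(H+\gamma I)^{-1}$ dominate $(X+\gamma I)^{-1}$ and $(Y+\gamma I)^{-1}$. Thus $\Xi\ge0$.

Finally, (11) gives $e^{\mathcal G}=\mathbb E\exp(\tilde O^\top C\tilde A)$, where $\tilde A$ and $\tilde O$ are the centered, independent components of $\nu$. Applying (3) to their exponential tilts bounds their Laplace transforms by those of $\mathcal N(0,P^{-1})$ and $\mathcal N(0,Q^{-1})$. Replacing them by these Gaussians, one at a time, gives $e^{\mathcal G}\le\prod_i(1-\rho_i^2)^{-1/2}$. ∎

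**Proposition A.10 (Sharpness).** *The bound on $q/p$ in terms of the $\rho_i$ is optimal.*

*Proof.* By taking products, it suffices to treat $n=m=1$, $P=Q=1$ and $C=\rho\in(0,1)$. Let $W=o^2/2$. Let $U$ be even with $1\le U''\le L$, where $U''=1$ on $[-R,R]$ and $U''=L$ outside $[-R-1,R+1]$. Then $\mu^0=0$. By dominated convergence,
$$e^{\mathcal G}=\mathbb E_\nu e^{\rho^2a^2/2}\to(1-\rho^2)^{-1/2}\qquad(R\to\infty).$$

Now fix $R$ and $L$, and compare with the Gaussian model $U=La^2/2$, whose joint Hessian we call $H_L$. Since $U'-La$ is bounded, Lemma A.1(c) bounds $\nabla\tilde\Gamma_t(\mu)-H_L\mu$ uniformly. At equal $x$, the two aligned pairs therefore differ by $O(\min(1,t))$, and the velocities differ by $O(1)$. By Gronwall's inequality, the trajectories from a common $z$, and their aligned pairs, differ by $O(1)$ uniformly in $z$.

Send $z\to\infty$ along an eigenvector of $H_L$. Its action component is nonzero, and the Gaussian aligned pair at each $\tau\in(0,1)$ is a fixed positive multiple of $z$. Thus $|\mu_a(\tau)|\to\infty$. The action posterior has variance at most one, so its mass leaves $[-R-1,R+1]$, and (3) gives $X\to L$.

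Since $\Xi=O((1+\gamma)^{-2})$ uniformly in $z$, dominated convergence gives
$$\int_0^\infty\Xi\,d\gamma\to\log\frac{L}{\det H_L}=-\log(1-\rho^2/L).$$
Hence $\sup q/p\ge e^{\mathcal G}(1-\rho^2/L)^{1/2}$. Let $R\to\infty$ and then $L\to\infty$. ∎

### A.7 Rigidity

By Lemma A.1(a), faithfulness is equivalent to the identities
$$\nabla_a\Gamma_tV(a,o)=\nabla\Gamma_t[V(\cdot,o)](a),\qquad \nabla_o\Gamma_tV(a,o)=\nabla\Gamma_t[V(a,\cdot)](o)\tag{12}$$
for all $a$, $o$ and $t>0$. For the densities in (iv), these follow from Lemma A.1(b) and (c).

For the converse, assume (12). In this section, $H=\nabla^2\Gamma_tV$ has diagonal blocks $X$ and $Y$. By (12), $X$ is also the Hessian of $\Gamma_t[V(\cdot,o)]$. Differentiating (12) in $t$ then shows that $\phi_t(H)-\phi_t(X)$ is independent of $a$. So is every Taylor coefficient at $t=0$ of its formal expansion
$$\sum_{k\ge1}(-t)^{k-1}\big(\operatorname{tr}H^k-\operatorname{tr}X^k\big).\tag{13}$$
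The same statement holds with $a$ and $o$ exchanged.

**Proposition A.11 (Bilinear Interaction).** *$V=U(a)+W(o)-o^\top Ca$ for a constant matrix $C$.*

*Proof.* The constant terms of (13) and its counterpart give $\nabla_a\Delta_oV=0$ and $\nabla_o\Delta_aV=0$. Since $\Gamma_tV=V+\frac t2\Delta V+O(t^2)$, the coefficient of $t$ in (13) is
$$\tfrac12\Delta\Delta_oV-|\nabla_o^2V|^2-2|\nabla_a\nabla_oV|^2 .$$
Its first term is independent of $a$, and the entries of both matrices are harmonic in $a$. Applying $\Delta_a$ gives
$$|\nabla_a\nabla_o^2V|^2+2|\nabla_a^2\nabla_oV|^2=0 .$$
Hence $\nabla_a\nabla_oV$ is constant. ∎

We may take $U=V(\cdot,0)$, so $e^{-U}$ is integrable, and likewise for $W$. By (12) and Lemma A.1(b), $X=\nabla^2\Gamma_tU(a)$, $Y=\nabla^2\Gamma_tW(o)$, and the off-diagonal blocks of $H$ are $-C$ and $-C^\top$. Put
$$S=\nabla^2U(0),\qquad \mathcal F=\{w:\nabla^2U(a)w=Sw\text{ for all }a\}.$$

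**Proposition A.12 (Propagation of Gaussianity).** *The range of $S^iC^\top$ lies in $\mathcal F$ for every $i\ge0$.*

*Proof.* Assume the claim for all exponents below $i$. Let $D=S^iC^\top$ have range $\mathcal R$. By Lemma A.1(c), $Xw=Sw$ on $\mathcal F$, so $X^jC^\top=S^jC^\top$ for $j\le i$. Hence $CX^jC^\top$ is constant for $j\le2i$, while
$$CX^{2i+j}C^\top=Z_j:=D^\top X^jD\qquad(j\ge1).$$
Write $X_l$, $Y_l$ and $Z_{j,l}$ for the coefficients of $t^l$.

Expand $\operatorname{tr}H^k-\operatorname{tr}X^k$ over closed walks on the two blocks that visit the observation block. Each excursion into the action block takes $j+2$ steps, for some $j\ge0$, and contributes $CX^jC^\top$. Count each step and each power of $t$ in a Taylor coefficient as one unit of *weight*. The coefficient of $t^{k-1}$ in (13) is then a combination of traces of products of weight $k$. The only factors that depend on $a$ are the $Z_{j,l}$, of weight $2i+2+j+l$. We use three coefficients.

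*Weight $2i+3$.* The only term that can depend on $a$ is a nonzero multiple of $\operatorname{tr}Z_{1,0}$. Thus $\mathcal LU$ is constant, where $\mathcal L=\sum_\alpha\partial_{D_\alpha}^2$ and the $D_\alpha$ are the columns of $D$.

*Weight $2i+4$.* The terms that can depend on $a$ are multiples of $\operatorname{tr}Z_{1,1}$ and $\operatorname{tr}(Z_{1,0}Y_0)$, and a nonzero multiple of $\operatorname{tr}Z_{2,0}=|X_0D|^2$. At fixed $o$, the first two are linear combinations of derivatives of $U$. So $\mathcal L$ annihilates them, as it does the entries of $X_0$. Therefore
$$0=\mathcal L|X_0D|^2=2\sum_\alpha|\partial_{D_\alpha}X_0D|^2 .$$
That is, $\partial_u\partial_v\nabla U=0$ for all $u,v\in\mathcal R$.

*Weight $2i+6$.* Let $\deg$ denote polynomial degree along translates of $\mathcal R$. We have just shown that $\deg X_0\le1$ and $\deg X_0D\le0$.

By Lemma A.1(d), for $l\ge1$ the coefficient of $t^l$ in $\Gamma_tU$ is a combination of traces $\operatorname{tr}(X_{l_1}\cdots X_{l_k})$ with $\sum_j(l_j+1)=l$. By induction it has degree at most $l$. Consequently,
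$$\deg X_l\le\max(l,1),\qquad \deg X_lD\le\max(l-1,0),\qquad \deg D^\top X_lD\le\max(l-2,0).$$
Thus every $Z_{j,l}$ with $j+l\le4$ has degree at most one, except possibly $Z_{4,0}$. A product containing two $Z$ factors has weight at least $4i+6$. It can occur here only for $i=0$, as $Z_{1,0}^2$, which has degree zero.

Applying $\partial_u^2$ with $u\in\mathcal R$ therefore leaves only the nonzero multiple of $\operatorname{tr}Z_{4,0}=|X_0^2D|^2$:
$$0=\partial_u^2|X_0^2D|^2=2|(\partial_uX_0)X_0D|^2 .$$

*Conclusion.* Fix $u\in\mathcal R$ and put $f=\partial_uU$. The last identity gives $\nabla^2f\,\nabla f=0$. So $\nabla f$ has constant length and is constant along its own integral curves. Its flow is therefore $a\mapsto a+s\nabla f(a)$, which is a diffeomorphism for every real $s$. Hence $I+s\nabla^2f$ is always invertible, and the symmetric matrix $\nabla^2f$ must vanish. Thus $u\in\mathcal F$. ∎

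*Proof of (iv).* The span of the ranges of the $S^iC^\top$ is $S$-invariant and lies in $\mathcal F$. Let $a'$ be the component of $a$ in this span, and let $a''$ be the orthogonal component. Then $\nabla^2U$ is block diagonal with constant $a'$ block, and $Ca=Ca'$. The same argument splits $o$.

Therefore $V$ is a quadratic function of $(a',o')$, plus a function of $a''$, plus a function of $o''$. Since $p$ is integrable, the first term defines a Gaussian density. ∎
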